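\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{setting}{Setting}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}
\newcommand{\RR}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\tram}{\textsc{tram}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\expit}{expit}

\title{\bf Exact and efficient invariance tests for\\ transformation models with many covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Invariant causal prediction in transformation models (\tram s) rests on the \tram-GCM test of Kook et al. That test is asymptotically level if the mean squared errors $M$ and $W$ of two regressions vanish and $MW=o(1/n)$. We remove these conditions for continuous responses with an unknown baseline transformation and normal, logistic or extreme value errors. For any bounded class of linear shifts, we construct a test that has level $\alpha$ in finite samples, whatever the joint distribution of covariates and environments. Its local power equals that of the best regression-invariant test that knows the baseline transformation. This holds without sparsity, even if the number of features is a fixed fraction of $n$, and requires only a polylogarithmic rate for $M$. With $o(n)$ features, it is the power of \tram-GCM run with the true nuisance functions. For nonlinear shifts, we prove uniform asymptotic level with $W$ replaced by an approximation error.
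\end{abstract}

\section{Introduction}

\subsection{Motivation}

Invariant causal prediction (ICP; Peters et al., 2016) looks for the direct causes of a response $Y$. For each set $S$ of covariates, it tests whether the law of $Y$ given $X^S$ is the same in all environments $E$, and it intersects the accepted sets. The output contains only direct causes whenever the set of causal parents is accepted. The guarantee of ICP is therefore as strong as the level guarantee of its test.

Kook et al.\ (2023) extend ICP to shift \tram s, in which
$\Prob(Y\le y\mid X^S)=F_Z(h_Y(y)-f(X^S))$ for a known distribution function $F_Z$. Their \tram-GCM test correlates the score residuals of the fitted model with the residuals of a regression of $E$ on $X^S$. Let $W$ and $M$ be the in-sample mean squared errors of these two sets of residuals. Their main theorem (Section 3.1.1 there) gives uniform asymptotic level under three moment conditions and
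\begin{equation}\label{eq:old}
M=o_{\mathcal P}(1),\qquad W=o_{\mathcal P}(1),\qquad MW=o_{\mathcal P}(n^{-1}),
\end{equation}
where $o_{\mathcal P}$ refers to convergence in probability, uniformly over the null class $\mathcal P$. These conditions involve the law of $E$ given $X^S$, about which the causal model says nothing. They also become harder to meet as the model for $f$ grows.

\begin{example}[Cox regression with many features]
Suppose that uncensored survival times follow a Cox model with a bounded linear predictor in $d=\lfloor n/2\rfloor$ features. Let $E$ be binary, with conditional variance bounded away from zero, and let $M$ be of order $n^{-1/10}$. Then \eqref{eq:old} asks for $W=o(n^{-9/10})$. But even for normal errors and known $h_Y$, maximum likelihood gives $nW\sim\chi^2_d$, so $W$ does not tend to zero. The test proposed below has finite-sample level in this example. Asymptotically, it loses nothing against the best regression-invariant test that is told the baseline hazard.
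\end{example}

\subsection{Related work}

Condition \eqref{eq:old} comes from the generalised covariance measure (Shah and Peters, 2020) and double machine learning (Chernozhukov et al., 2018). The product of errors cannot be improved if only the sizes of the errors are known (Balakrishnan et al., 2023). For partially linear models, Gu (2026), building on Gu et al.\ (2026), replaces it by a product of approximation errors plus the squared stochastic error of the learner. For $d$ linear features, that last term requires $d=o(\sqrt n)$. Higher-order orthogonal moments allow slower rates, but still start from consistent nuisance estimates (Mackey et al., 2018; Jin et al., 2025; Bonhomme et al., 2026).

More is known when $h_Y$ is given, since the model is then an ordinary regression. Series methods have a bias that involves approximation errors only (Donald and Newey, 1994; Robins et al., 2008). Asymptotic inference is possible with $d$ proportional to $n$ (Cattaneo et al., 2018), and so are exact tests (Lei and Bickel, 2021). For unknown transformations in high dimensions, Klaassen et al.\ (2017) and Zhou and Zou (2024) rely on sparsity. We know of no earlier test for an unknown transformation that combines finite-sample level with efficiency when $d$ is proportional to $n$.

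Several of our tools are borrowed. The Stein identity for infinitely divisible noise is due to Averkamp and Houdr\'e (2006); see also Arras and Houdr\'e (2019). Leverage corrections of quadratic forms are familiar from Kline et al.\ (2020). Juditsky and Nemirovski (2019) estimate by monotone variational inequalities, and our monotonicity argument resembles displacement convexity (McCann, 1997). Integrating out location parameters goes back to Pitman (1939), and maximising a $p$-value over a confidence set to Berger and Boos (1994).

\subsection{Summary}

If $h_Y$ were known, projecting $h_Y(Y)$ off the features would eliminate a linear shift exactly. The difficulty is to learn $h_Y$ when $f$ cannot be estimated consistently. Section 2 shows that the projected vector can be recovered from the ranks with a Euclidean error that is polylogarithmic in $n$, for every projection (Proposition~\ref{prop:est}). It also defines the analogue of score residuals for this setting.

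Section 3 contains the main results. Theorem~\ref{thm:asy} weakens \eqref{eq:old}. Theorem~\ref{thm:exact} gives finite-sample level with no condition on the environments, at no asymptotic cost. Theorem~\ref{thm:power} establishes efficiency. The results cover the three error distributions used by Kook et al., but not discrete or censored responses. All proofs are in the appendix.

\section{Transformation models with many covariates}

\subsection{Shift transformation models}

We fix $S$ and write $X$ for $X^S$. Throughout, $n\ge3$ and $\lambda=\log n$. Scalar functions act on vectors coordinatewise, and $\|\cdot\|$ is the Euclidean or Frobenius norm.

\begin{setting}[Invariance for a continuous response]\label{set}
We observe $n$ independent copies of $(Y,X,E)$, where $E\in\RR^q$ and
\[
h_Y(Y)=f(X)+Z,\qquad Z\sim F_Z\text{ independent of }(X,E).
\]
Here $h_Y$ is an unknown increasing bijection from an open interval onto $\RR$. The law $F_Z$ is standard normal, standard logistic or standard minimum extreme value, shifted to have mean zero. Its density is $f_Z$ and its variance is $\sigma^2$.

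We are given a $d$-dimensional subspace $V\subseteq\RR^n$ that contains the constant vectors and depends only on $X_1,\dots,X_n$. The orthogonal projection onto $V^\perp$ is $Q$. We put $U_i=h_Y(Y_i)$ and $\theta_i=f(X_i)$, so that $U=\theta+Z$ as vectors.
\end{setting}

This is the null hypothesis of Kook et al.\ for Box--Cox-type, proportional odds and Cox models. Typically $V$ is the column space of a feature matrix. In a linear shift \tram{} with these features, $Q\theta=0$. Distributions and features may depend on $n$.

\begin{assumption}\label{ass}
The distribution function $G(t)=n^{-1}\sum_i\Prob(U_i\le t)$ and its density $g$ satisfy $g\ge\kappa G(1-G)$ for some $\kappa>0$.
\end{assumption}

This excludes gaps and heavy tails in the law of the latent response. It holds if $f$ is bounded, and also if $f(X)$ is log-concave with bounded variance (Lemma~\ref{lem:density}). It does not involve $E$ or $Q$.

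\subsection{Recovering the latent responses}

The logistic and extreme value errors can be written as $\sum_kc_k(\varepsilon_k-1)$ with independent standard exponential variables $\varepsilon_k$. For the extreme value law $c_k=-1/k$, and for the logistic law $c_k$ runs through $\pm1,\pm1/2,\dots$. Let $D=c_\iota\varepsilon$, where $\Prob(\iota=k)=c_k^2/\sigma^2$ and $\varepsilon$ is an independent standard exponential variable. For normal errors let $D=0$. Define
\[
Kv(t)=\sigma^2\,\Ex\,v'(t+D).
\]
If $Q\theta=0$, the Stein identity in Lemma~\ref{lem:stein} shows that
\begin{equation}\label{eq:stein}
v(U)^\top QU-\sum_{i=1}^nQ_{ii}\,Kv(U_i)
\end{equation}
has mean zero for every Lipschitz $C^1$ function $v$. For normal errors, the profile likelihood equation for $h_Y$ is \eqref{eq:stein} with $1$ in place of $Q_{ii}$, and its bias is of order $d$.

We turn \eqref{eq:stein} into an estimator. Let $\ell_i=\logit\{\operatorname{rank}(Y_i)/(n+1)\}$ and $m=\lceil\lambda^7\rceil$. Let $\mathcal R$ be the $m$-dimensional space of functions $r\in C^1(\RR)$ with $r(0)=0$ that are polynomials of degree at most $m$ on $[-3\lambda,3\lambda]$ and affine on either side of this interval. Put
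\[
\mathcal A=\{p\in\mathcal R:\lambda^{-3}\le p'\le\lambda\},\qquad
\Psi(p;r)=r(\ell)^\top Qp(\ell)-\sum_{i=1}^nQ_{ii}\,K(r\circ p^{-1})(p(\ell_i)).
\]

\begin{definition}[Estimated latent responses]
Let $\hat p\in\mathcal A$ satisfy $\Psi(\hat p;p-\hat p)\ge0$ for all $p\in\mathcal A$, and set $\hat U=\hat p(\ell)$.
\end{definition}

\begin{proposition}\label{prop:est}
A solution $\hat p$ exists and $Q\hat U$ is unique. There is an absolute constant $C_0$ with the following property. Let $\theta_1,\dots,\theta_n$ be independent, possibly deterministic, and let the errors be independent of $(\theta,Q)$. Under Assumption~\ref{ass}, for $n\ge n_0(\kappa)$ and with probability at least $1-1/\lambda$,
\[
\|Q(\hat U-U)\|\le\|Q\theta\|+\lambda^{C_0}
\qquad\text{and}\qquad \max_iU_i-\min_iU_i\le\lambda^{C_0}.
\]
\end{proposition}

The norm is not divided by $\sqrt n$, and the bound depends neither on $d$ nor on the leverages.

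\subsection{Marginal score residuals}

At the true model, the score residual of Kook et al.\ is $R=(f_Z'/f_Z)(Z)$. We replace it by its conditional mean given $QZ$.

For normal and logistic errors, let $\psi=f_Z'/f_Z$ and $L=1$. For extreme value errors, let $\psi=\max(f_Z'/f_Z,-\lambda^2)$ and $L=1+\lambda^2$. Then $\psi$ is nonincreasing and $L$-Lipschitz. Let $\tilde f$ be the density with $\tilde f'/\tilde f=\psi$, which is $f_Z$ in the first two cases.

\begin{definition}[Marginal score residuals]
For $z\in\RR^n$, let
\[
s(z)=\nabla\log\int_V\prod_{i=1}^n\tilde f(z_i+x_i)\,dx .
\]
Let $\mathcal I=\Ex[s(\tilde Z)s(\tilde Z)^\top\mid Q]$, where $\tilde Z$ has independent coordinates with density $\tilde f$.
\end{definition}

Both $s$ and $\mathcal I$ are determined by $Q$ and $F_Z$. For normal errors, $s(z)=-Qz$ and $\mathcal I=Q$.

\section{Invariant causal prediction with many covariates}

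\subsection{Testing for invariance}

Let $\mu(X)=\Ex[E\mid X]$, $\xi_i=E_i-\mu(X_i)$ and $\Gamma_i=\Cov(E_i\mid X_i)$. Let $\hat\mu$ be any estimate of $\mu$ computed from $(X_i,E_i)_{i\le n}$. The choice $\hat\mu=0$ is allowed. We write $A$, $\xi$ and $b$ for the $n\times q$ matrices with rows $E_i-\hat\mu(X_i)$, $\xi_i$ and $\mu(X_i)-\hat\mu(X_i)$. Thus $A=\xi+b$.

\subsubsection{An asymptotic test}

\begin{algo}[Marginal score test]\label{alg:asy}\leavevmode
\begin{enumerate}[nosep]
\item Compute $Q\hat U$ and $\hat\Sigma=n^{-1}A^\top\mathcal IA$.
\item Define $T_n(u)=\hat\Sigma^{-1/2}n^{-1/2}A^\top s(u)$, using the pseudo-inverse if $\hat\Sigma$ is singular.
\item Return $p_n=1-F_{\chi_q^2}(\|T_n(\hat U)\|^2)$.
\end{enumerate}
\end{algo}

Only the errors outside $V$ matter for this test. We put
\[
M_\perp=n^{-1}\|Qb\|^2,\qquad W_\perp=n^{-1}\|Q\theta\|^2 .
\]

\begin{theorem}[Uniform asymptotic level]\label{thm:asy}
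Fix $q$. Let $\mathcal P$ be a class of distributions, possibly depending on $n$, that satisfy Setting~\ref{set} and Assumption~\ref{ass} with a common $\kappa$. Suppose that there are constants $c,C,\delta>0$ such that, uniformly over $\mathcal P$,
\begin{enumerate}[label=(\alph*),nosep]
\item the smallest eigenvalue of $n^{-1}\sum_iQ_{ii}\Gamma_i$ is at least $c$ with probability tending to one,
\item $\Ex\|\xi_1\|^{2+\delta}\le C$,
\item $\operatorname{tr}\Gamma_1\le C$ almost surely.
\end{enumerate}
Suppose also that
\begin{enumerate}[label=(\roman*),nosep]
\item $M_\perp(\log n)^{2C_0+4}=o_{\mathcal P}(1)$,
\item $L^2W_\perp=o_{\mathcal P}(1)$,
\item $L^2M_\perp W_\perp=o_{\mathcal P}(n^{-1})$.
\end{enumerate}
Then $T_n(\hat U)$ converges to $N(0,\mathrm{Id}_q)$ uniformly over $\mathcal P$. In particular, $\sup_{P\in\mathcal P}|\Prob_P(p_n\le\alpha)-\alpha|\to0$ for all $\alpha\in(0,1)$.
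\end{theorem}

Since $R$ is independent of $(X,E)$, conditions (b) and (c) are those of Kook et al. Since $\sum_i(1-Q_{ii})=d$, so is (a) when $d=o(n)$. Condition (a) also holds for $d\le(1-\epsilon)n$ if the eigenvalues of $\Gamma_1$ are bounded away from zero.

The gain is in (ii) and (iii), as $W_\perp$ contains no estimation error. For linear shift \tram s both conditions are void. There, \eqref{eq:old} with $W\asymp d/n$ requires $d=o(n)$ and $M=o(1/d)$, while (i) requires a polylogarithmic rate for $M_\perp\le M$. If $\mu$ is also linear in the features, (i) holds with $\hat\mu=0$, and neither regression has to be consistent.

\subsubsection{A finite-sample test}

Now let $f$ belong to a class $\mathcal F$ of linear shifts, so that $\Theta=\{(f(X_i))_{i\le n}:f\in\mathcal F\}\subseteq V$. Then $T_n(U)=T_n(Z)$, whose conditional law given the covariates and environments is known.

\begin{algo}[Exact marginal score test with radius $\rho$]\label{alg:exact}\leavevmode
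\begin{enumerate}[nosep]
\item Let $\mathcal C$ be the set of $u\in\RR^n$ such that $u_i\le u_j$ whenever $Y_i<Y_j$, and
\[
\max\{\|Q(\hat U-u)\|,\ \max_iu_i-\min_iu_i\}\le\rho .
\]
\item Let $\bar F(x)=\Prob(\|T_n(Z')\|^2\ge x\mid(X_i,E_i)_{i\le n})$, where $Z'$ is a new sample from $F_Z$.
\item Return $\tilde p_n=\min\{1,\ 1/\lambda+\sup_{u\in\mathcal C}\bar F(\|T_n(u)\|^2)\}$, where $\sup\emptyset=0$.
\end{enumerate}
\end{algo}

The estimate $\hat U$ uses the responses only through their ranks. Given $\theta$ and $Q$, the law of $\max\{\|Q(\hat U-U)\|,\max_iU_i-\min_iU_i\}$ is therefore free of $h_Y$. Let $\rho_{\mathcal F}$ be the supremum over $\theta\in\Theta$ of its $(1-1/\lambda)$-quantile. This radius is a function of the observed covariates.

\begin{theorem}[Finite-sample level at no asymptotic cost]\label{thm:exact}
Assume Setting~\ref{set} with $f\in\mathcal F$ and $\Theta\subseteq V$.
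\begin{enumerate}[label=(\arabic*)]
\item With $\rho=\rho_{\mathcal F}$,
\[
\Prob(\tilde p_n\le\alpha)\le\alpha\qquad\text{for all }\alpha\in(0,1).
\]
This holds for all $n\ge3$, $d$, $q$, $h_Y$ and $\hat\mu$, and for every distribution of $(X,E)$.
\item Fix $q$, and let the functions in $\mathcal F$ be bounded by a constant that does not depend on $n$. If (a)--(c) and (i) hold over $\mathcal P$, then $\tilde p_n=p_n+o_{\mathcal P}(1)$.
\item If $\mathcal F$ is unbounded, take $\rho=\lambda^{C_0}$ instead. Under Assumption~\ref{ass}, the level bound in (1) holds for $n\ge n_0(\kappa)$. For fixed $q$ and $\kappa$, the conclusion of (2) holds under (a)--(c) and (i).
\end{enumerate}
\end{theorem}

Suppose that the set $S_*$ of causal parents satisfies the hypotheses of part (1). Then ICP run with Algorithm~\ref{alg:exact} returns a subset of $S_*$ with probability at least $1-\alpha$, in finite samples. Moment conditions and rates are needed only for power.

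\subsubsection{Power}

For a null distribution $P_n$ and $\gamma\in\RR^q$, let $P_{n,\gamma}$ keep the law of $(X,E)$ and set
\[
h_Y(Y)=f(X)+n^{-1/2}\gamma^\top\{E-\mu(X)\}+Z .
\]
An \emph{oracle test} may depend on $P_n$, and uses the data through $(X_i,E_i)_{i\le n}$ and $Q(U-\theta)$. For linear shift \tram s, these are the tests that know $h_Y$ and are invariant under adding an element of $V$ to $U$. Let $\beta(t)$ be the probability that a noncentral $\chi^2_q$ variable with noncentrality $t$ exceeds the $(1-\alpha)$-quantile of $\chi^2_q$. Put $\Omega_n=n^{-1}\sum_i\mathcal I_{ii}\Gamma_i$.

\begin{theorem}[Efficiency]\label{thm:power}
Let $P_n$ satisfy the conditions of Theorem~\ref{thm:asy}, and let $\Omega_n$ converge in probability to a matrix $\Omega$.
\begin{enumerate}[label=(\arabic*)]
\item The power of Algorithm~\ref{alg:asy} at $P_{n,\gamma}$ tends to $\beta(\gamma^\top\Omega\gamma)$. So does that of Algorithm~\ref{alg:exact}, in the situations of Theorem~\ref{thm:exact}(2) and (3).
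\item Every sequence $\phi_n$ of oracle tests with $\limsup_n\Ex_{P_n}\phi_n\le\alpha$ satisfies
\[
\limsup_{n\to\infty}\ \inf_{\gamma^\top\Omega\gamma=t}\Ex_{P_{n,\gamma}}\phi_n\le\beta(t)\qquad\text{for all }t>0 .
\]
\item If $d=o(n)$, then $\Omega=\lim_n\Ex[R^2\xi_1\xi_1^\top]$, and $\beta(\gamma^\top\Omega\gamma)$ is the limiting power of \tram-GCM computed with the true $h_Y$, $f$ and $\mu$.
\end{enumerate}
\end{theorem}

\subsection{Practical aspects}

\paragraph{Choice of features}
Enlarging $V$ reduces both $M_\perp$ and $W_\perp$, at the price of a smaller $\Omega_n$. The space $V$ may contain the predictions of any learner trained on separate data. Then $W_\perp$ is at most the mean squared error of that learner for $f$.

\paragraph{Computation}
Algorithm~\ref{alg:asy} requires solving a monotone variational inequality in $m$ variables and computing means under log-concave distributions. Algorithm~\ref{alg:exact} adds suprema over $\Theta$ and $\mathcal C$, for which we claim no efficient method. The degree $m$ and the powers of $\log n$ were chosen to keep the proofs short and are not recommendations for practice.

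\section{Discussion}

For the three continuous linear shift \tram s studied here, the level of an invariance test need not depend on how well the environments can be predicted or the shift can be estimated. Neither finite-sample validity nor ignorance of the baseline transformation costs local power against the invariant oracle, even when $d$ is proportional to $n$.

The results do not supersede the theorem of Kook et al.\ in its full scope. They use all the ranks, which ties and censoring destroy, and they use more than log-concavity of the errors. Condition (i) also carries a logarithmic factor that \eqref{eq:old} does not need when $W=O(1/n)$.

\appendix
\renewcommand{\thesubsection}{\Alph{section}\arabic{subsection}}

\section{Proofs and auxiliary results}

Put $\eta=\lambda^{-2}$ and $w_i=Q_{ii}=\sum_jQ_{ij}^2\le1$. We write $x\lesssim y$ if $x\le\lambda^Cy$ for an absolute constant $C$ and all $n\ge n_0(\kappa)$. Constants $c$ and $C$ may change from line to line.

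\subsection{Proofs}

\subsubsection{Proof of Proposition~\ref{prop:est}}

\emph{Step 1: monotonicity.}
Let $p,\tilde p\in\mathcal A$ and $r=p-\tilde p$. Define $\varphi_i(y)=p\circ\tilde p^{-1}(\tilde p(\ell_i)+y)-p(\ell_i)$. Its inverse is obtained by exchanging $p$ and $\tilde p$. Since $r\circ p^{-1}=\mathrm{id}-\tilde p\circ p^{-1}$ and $r\circ\tilde p^{-1}=p\circ\tilde p^{-1}-\mathrm{id}$, Lemma~\ref{lem:stein}(2) gives
\begin{equation}\label{eq:mono}
\Psi(p;r)-\Psi(\tilde p;r)=\|Qr(\ell)\|^2+\sigma^2\sum_iw_i\,\Ex_D[\varphi_i'(D)+(\varphi_i^{-1})'(D)-2]\ge\|Qr(\ell)\|^2 .
\end{equation}

The set $\mathcal A$ is nonempty, compact and convex. The function $\Psi(p;r)$ is linear in $r$, and continuous in $p$ by dominated convergence. A variational inequality for a continuous map on such a set has a solution (Hartman and Stampacchia, 1966). For two solutions the left side of \eqref{eq:mono} is nonpositive, so $Q\hat U$ is unique.

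Subtracting a constant from $\theta$ changes neither the ranks nor $Q\theta$, so we may assume $G(0)=1/2$. Take $p_*$ from Lemma~\ref{lem:approx} and put $\tau=p_*(\ell)$. Outside an event of probability $3/n$, we have $\|\tau-U\|\lesssim1$, and the range of $U$ is at most $4\lambda/\kappa$. By \eqref{eq:mono} and the definition of $\hat p$,
\begin{equation}\label{eq:basic}
\|Q(\hat U-\tau)\|^2\le-\Psi(p_*;\hat p-p_*).
\end{equation}
It remains to bound a linear functional on the deterministic $m$-dimensional space $\mathcal V=\{r\circ p_*^{-1}:r\in\mathcal R\}$. In Steps 2 and 3 we condition on $(\theta,Q)$.

\medskip\noindent\emph{Step 2: derivatives are controlled by variances.}
For $v=r\circ p_*^{-1}\in\mathcal V$, let
\[
H(v)=\sup|v'|,\qquad
\omega_v(t)^2=\operatorname*{ess\,sup}_{|y-t|\le\eta}\{v'(y)^2+v''(y)^2\}.
\]
The two knots $p_*(\pm3\lambda)$ are at least $6\eta$ apart. Hence every $y$ is an endpoint of an interval of length $\eta$ with no knot in its interior. The preimage $I$ of this interval under $p_*$ has length at least $\eta/\lambda$, and $r$ is a polynomial on $I$.

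A polynomial $P$ of degree at most $m$ satisfies the Nikolskii and Markov inequalities
\[
\sup_IP^2\le\frac{(m+1)^2}{|I|}\int_IP^2,\qquad \sup_I|P'|\le\frac{2m^2}{|I|}\sup_I|P|.
\]
The second also gives $|p_*''|\lesssim1$. Apply them to $r-a$ and $r'$, for $a\in\RR$. The chain rule and $\lambda^{-3}\le p_*'\le\lambda$ yield
\begin{equation}\label{eq:local}
\omega_v(t)^2\lesssim\int_{t-2\eta}^{t+2\eta}(v(y)-a)^2\,dy\qquad\text{for all }t,a\in\RR.
\end{equation}
The choice $a=v(t)$ shows that $\omega_v\lesssim H(v)$.

Let $\bar v_i=\Ex v(U_i)$, $e_i=v(U_i)-\bar v_i$ and $\nu_i=\Ex e_i^2$. Then $|e_i|\le H(v)(|Z_i|+\sigma)$ and $\nu_i\le\sigma^2H(v)^2$. We claim that
\begin{equation}\label{eq:reverse}
\Ex\,\omega_v(U_i)^2+\Ex\,\omega_v(U_i+D)^2+\Ex[e_i^2Z_i^2]\lesssim\nu_i+H(v)^2/n .
\end{equation}
By Lemma~\ref{lem:stein}(1), both $Z_i$ and $Z_i+D$ have densities at most $C(1+|z|)f_Z(z)$. These have exponential tails, so the region $|z|>\lambda^2$ contributes $\lesssim H(v)^2/n$ to each term. On $|z|\le\lambda^2$, the third term is at most $\lambda^4\nu_i$. For the first two, apply \eqref{eq:local} with $t=\theta_i+z$ and $a=\bar v_i$. Lemma~\ref{lem:density}(1) gives $f_Z(z)\le2f_Z(y)+n^{-4}$ for $|y-z|\le2\eta$. Integrating over $z$ by Fubini's theorem proves \eqref{eq:reverse}.

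\medskip\noindent\emph{Step 3: bounds that hold uniformly on $\mathcal V$.}
We have
\[
\|Qv(U)\|^2=\|Q\bar v\|^2+2(Q\bar v)^\top e+\sum_{i\ne j}Q_{ij}e_ie_j+\sum_iw_ie_i^2 .
\]
Its mean is $N_0(v)^2=\|Q\bar v\|^2+\sum_iw_i\nu_i$. The variances of the three random terms are at most
\[
4\sigma^2H(v)^2\|Q\bar v\|^2,\qquad2\sigma^2H(v)^2\sum_iw_i\nu_i,\qquad\sum_iw_i\Ex e_i^4 .
\]
By \eqref{eq:reverse}, $\Ex e_i^4\lesssim H(v)^2\{\nu_i+H(v)^2/n\}$. Hence, for an absolute constant $C'$,
\begin{equation}\label{eq:var}
\Var\|Qv(U)\|^2\le\lambda^{C'}H(v)^2\{N_0(v)^2+H(v)^2\}.
\end{equation}

By John's theorem, there is a Euclidean norm $|\cdot|_*$ on $\mathcal V$ with $H\le|\cdot|_*\le\sqrt m\,H$. Define the Euclidean norm
\[
N(v)^2=N_0(v)^2+\lambda^{C'+17}|v|_*^2,
\]
and let $v_1,\dots,v_m$ be an orthonormal basis for it. The right side of \eqref{eq:var} is at most $\lambda^{-17}N(v)^4$. By polarisation, the matrix of the quadratic form $\|Qv(U)\|^2-N_0(v)^2$ in this basis has expected squared Frobenius norm at most $Cm^2\lambda^{-17}\le C\lambda^{-3}$. Outside an event of probability $C\lambda^{-3}$, its norm is thus at most $1/2$, and then
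\begin{equation}\label{eq:N}
N(v)\lesssim\|Qv(U)\|+H(v)\qquad\text{for all }v\in\mathcal V.
\end{equation}

Next consider the random seminorms
\[
B_1(v)=\Big|v(U)^\top QZ-\sum_iw_iKv(U_i)\Big|,\qquad
B_2(v)=\Big(\sum_iw_i\{\omega_v(U_i)^2+\Ex_D\,\omega_v(U_i+D)^2\}\Big)^{1/2}.
\]
The expression inside $B_1(v)$ equals
\[
(Q\bar v)^\top Z+\sum_{i\ne j}Q_{ij}e_iZ_j+\sum_iw_i\{e_iZ_i-Kv(U_i)\}.
\]
The first two terms have second moments at most $\sigma^2\|Q\bar v\|^2$ and $2\sigma^2\sum_iw_i\nu_i$. The summands of the third are independent, and centred by Lemma~\ref{lem:stein}(1). Also $\Ex[Kv(U_i)^2]\le\sigma^4\Ex\,\omega_v(U_i+D)^2$. Thus \eqref{eq:reverse} gives $\Ex B_j(v)^2\lesssim N(v)^2$ for $j=1,2$.

By Cauchy--Schwarz, $B_j(v)^2\le N(v)^2\sum_kB_j(v_k)^2$. Markov's inequality now shows that, outside an event of probability $\lambda^{-3}$,
\begin{equation}\label{eq:B}
B_1(v)+B_2(v)\lesssim N(v)\qquad\text{for all }v\in\mathcal V.
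\end{equation}
Finally, by Bernstein's inequality for sub-exponential variables, $|(QZ)_i|\le\lambda^2\sqrt{w_i}$ for all $i$ outside an event of probability $1/n$.

\medskip\noindent\emph{Step 4: conclusion.}
For large $n$, the exceptional events have total probability at most $1/\lambda$, and we work outside them. Let $r=\hat p-p_*$ and $v=r\circ p_*^{-1}$. Then $H(v)\le\lambda^4$ and $v(\tau)=\hat U-\tau$. Put $x=\|Qv(\tau)\|$. Writing $\tau=(\tau-U)+\theta+Z$, we obtain
\[
|\Psi(p_*;r)|\le x(\|\tau-U\|+\|Q\theta\|)+B_1(v)
+\sum_i\big\{|v(\tau_i)-v(U_i)|\,|(QZ)_i|+w_i|Kv(\tau_i)-Kv(U_i)|\big\}.
\]
If $|\tau_i-U_i|\le\eta$, the $i$th summand is
\[
\lesssim\sqrt{w_i}\,|\tau_i-U_i|\,\{\omega_v(U_i)+\Ex_D\,\omega_v(U_i+D)\}.
\]
Together, these summands are $\lesssim\|\tau-U\|B_2(v)$. Every other summand is $\lesssim|\tau_i-U_i|\le|\tau_i-U_i|^2/\eta$, so their total is $\lesssim1$.

By \eqref{eq:N}, $N(v)\lesssim x+H(v)(1+\|\tau-U\|)\lesssim x+1$. Now \eqref{eq:basic} and \eqref{eq:B} give $x^2\le x\|Q\theta\|+\lambda^C(x+1)$, and so $x\le\|Q\theta\|+2\lambda^C$. Adding $\|\tau-U\|$ completes the proof.\qed

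\subsubsection{Proof of Theorem~\ref{thm:asy}}

We begin with two reductions, which are also used in the next two proofs.

First, it suffices to argue along an arbitrary sequence $P_n\in\mathcal P$, and we may take $\delta\le1$. By Markov's inequality, there are sets of covariate values, of probability tending to one, on which the following hold conditionally on the covariates: conditions (a), (c) and (i)--(iii); the bounds of Proposition~\ref{prop:est}, with probability tending to one; and
\begin{equation}\label{eq:mom}
n^{-1}\sum_i\Ex\|\xi_i\|^{2+\delta}\le\lambda .
\end{equation}
We fix a sequence of covariate values in these sets. Let $\tilde I=\int\psi^2\tilde f$ and $\Omega_n'=n^{-1}\sum_i(\tilde I-\mathcal I_{ii})\Gamma_i$. Passing to subsequences, we assume $\Omega_n\to\Omega$ and $\Omega_n'\to\Omega'$. By (a) and Lemma~\ref{lem:score}(3), $\Omega$ is positive definite.

Second, replacing $f_Z$ by $\tilde f$ changes the law of the error vector by $o(1)$ in total variation (Lemma~\ref{lem:score}). For asymptotic statements we may therefore let $Z_i$ and $Z_i'$ have density $\tilde f$.

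Let $y=s(\hat U)-s(Z)\in V^\perp$. By Lemma~\ref{lem:score} and Proposition~\ref{prop:est}, with probability tending to one,
\[
\|y\|\le L\|Q(\hat U-Z)\|\le L\big(2\sqrt{nW_\perp}+\lambda^{C_0}\big).
\]
We decompose
\[
A^\top s(\hat U)-\xi^\top s(Z)=\xi^\top y+(Qb)^\top s(Z)+(Qb)^\top y .
\]
The vector $y$ is a function of $Z$, which is independent of $\xi$. The first term is thus $O_P(\|y\|)=o_P(\sqrt n)$ by (c) and (ii). Given the environments, the second term has second moment at most $\tilde InM_\perp=o_P(n)$. The third is at most $\sqrt{nM_\perp}\,\|y\|=o_P(\sqrt n)$ by (i) and (iii).

Since $0\preceq\mathcal I\preceq\tilde IQ$ and $M_\perp=o_P(1)$, we have $\hat\Sigma=n^{-1}\xi^\top\mathcal I\xi+o_P(1)$. The off-diagonal part $n^{-1}\sum_{i\ne j}\mathcal I_{ij}\xi_i\xi_j^\top$ has second moment $O(n^{-2}\|\mathcal I\|^2)=O(1/n)$. The diagonal part has mean $\Omega_n$. By \eqref{eq:mom} and the von Bahr--Esseen inequality, its centred moment of order $1+\delta/2$ is $O(\lambda n^{-\delta/2})$. Hence $\hat\Sigma\to\Omega$ in probability, and
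\begin{equation}\label{eq:lin}
T_n(\hat U)=\Omega^{-1/2}n^{-1/2}\xi^\top s(Z)+o_P(1).
\end{equation}
Lemma~\ref{lem:clt}(1) finishes the proof.\qed

\subsubsection{Proof of Theorem~\ref{thm:exact}}

\emph{Level.}
We have $\Prob(U\notin\mathcal C)\le1/\lambda$. In (1) this follows from the definition of $\rho_{\mathcal F}$, and in (3) from Proposition~\ref{prop:est}. Since $\theta\in V$, we have $T_n(U)=T_n(Z)$. So if $U\in\mathcal C$ and $\tilde p_n\le\alpha$, then $\bar F(\|T_n(Z)\|^2)\le\alpha-1/\lambda$.

Given the covariates and environments, $Z$ has the law of $Z'$. For $\alpha\ge1/\lambda$, the last event therefore has probability at most $\alpha-1/\lambda$, which proves the bound. For $\alpha<1/\lambda$ the test never rejects.

\medskip\noindent\emph{Equivalence.}
In (2), Lemma~\ref{lem:density}(2) gives Assumption~\ref{ass} with a common $\kappa$, both for the random $\theta$ and for every fixed $\theta\in\Theta$. By Proposition~\ref{prop:est}, $\rho_{\mathcal F}\le\lambda^{C_0}$ for large $n$. Thus in both (2) and (3), $\rho\le\lambda^{C_0}$ and Theorem~\ref{thm:asy} applies with $W_\perp=0$. We make the reductions in its proof, and may also assume $\Prob(U\in\mathcal C)\to1$.

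Expansion \eqref{eq:lin} holds in the same way for $T_n(Z')$, with $Z'$ in place of $Z$. By Lemma~\ref{lem:clt}(2) and P\'olya's theorem, $\sup_x|\bar F(x)-1+F_{\chi^2_q}(x)|=o_P(1)$. It therefore suffices to show that
\[
\sup_{u\in\mathcal C}\|A^\top y(u)\|=o_P(\sqrt n),\qquad\text{where }y(u)=s(u)-s(\hat U).
\]
Here $y(u)\in V^\perp$ and $\|y(u)\|\le L\rho$. Hence $\|b^\top y(u)\|\le\sqrt{nM_\perp}\,L\rho=o_P(\sqrt n)$ by (i).

For $\xi^\top y(u)$, condition on $Z$. This fixes $\mathcal C$ and does not change the law of $\xi$. Shift each $u\in\mathcal C$ to have minimum zero, which does not change $y(u)$, and round its coordinates down to multiples of $n^{-3/5}$. The rounded vector is ordered like the responses, so it is determined by how often each value occurs. There are at most $(n+1)^{\rho n^{3/5}+1}$ such vectors. Choose one $u\in\mathcal C$ for each of them. The resulting vectors $y(u)$ form a net of radius $Ln^{-1/10}$. Passing to this net costs at most $\|\xi\|Ln^{-1/10}=o_P(\sqrt n)$.

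Write $\xi=\xi^{(1)}+\xi^{(2)}$, where $\xi_i^{(1)}$ is $\xi_i1\{\|\xi_i\|\le n^{1/10}\}$ minus its mean. By \eqref{eq:mom}, $\Ex\|\xi^{(2)}\|^2\le\lambda n^{1-\delta/10}$, so $L\rho\|\xi^{(2)}\|=o_P(\sqrt n)$. By Hoeffding's inequality and a union bound, the maximum of $\|\xi^{(1)\top}y\|$ over the net is
\[
O_P\big(n^{1/10}L\rho\,\{(\rho n^{3/5}+1)\lambda\}^{1/2}\big)=O_P(n^{2/5}\lambda^C)=o_P(\sqrt n).
\]
This completes the proof.\qed

\subsubsection{Proof of Theorem~\ref{thm:power}}

We make the same reductions. The total variation bound for replacing $f_Z$ by $\tilde f$ holds uniformly in $\gamma$. Let $\Delta=\xi\gamma/\sqrt n$ and $e=\psi(Z)-s(Z)$. By \eqref{eq:mom}, $\max_i|\Delta_i|=o_P(1)$ and $\tilde I\|\Delta\|^2\to\gamma^\top(\Omega+\Omega')\gamma$ in probability.

Let $\Lambda_n$ be the likelihood ratio of the sample under $P_{n,\gamma}$ against $P_n$. With probability tending to one, no $Z_i$ or $Z_i-\Delta_i$ lies where $\psi$ is clipped. The usual expansion for the smooth location family $f_Z$ therefore gives, under $P_n$,
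\[
\log\Lambda_n=\big\{-\Delta^\top s(Z)-\tfrac12\gamma^\top\Omega\gamma\big\}+\big\{-\Delta^\top e-\tfrac12\gamma^\top\Omega'\gamma\big\}+o_P(1).
\]

(1) By Lemma~\ref{lem:clt}(1), the two brackets are asymptotically independent and normal, and the alternatives are contiguous. Le Cam's third lemma and \eqref{eq:lin} show that $T_n(\hat U)$ converges to $N(-\Omega^{1/2}\gamma,\mathrm{Id}_q)$ under $P_{n,\gamma}$. By contiguity, the relation $\tilde p_n=p_n+o_P(1)$ carries over to $P_{n,\gamma}$.

(2) The likelihood ratio of the oracle's data is $\bar\Lambda_n=\Ex[\Lambda_n\mid\xi,QZ]$. Let $\Lambda_n^\circ$ be the exponential of the first bracket, which is a function of $(\xi,QZ)$. By Lemma~\ref{lem:clt}(3), the conditional law of the exponential of the second bracket converges in probability to a lognormal law with mean one. Bound $\bar\Lambda_n$ from below by $\Ex[\min(\Lambda_n,k)\mid\xi,QZ]$, and let first $n$ and then $k$ tend to infinity. This gives $(\Lambda_n^\circ-\bar\Lambda_n)_+=o_P(1)$.

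Consequently $\min(\bar\Lambda_n,\Lambda_n^\circ)$ has the same limit law as $\Lambda_n^\circ$, and this law has mean one. By Fatou's lemma,
\[
\Ex(\bar\Lambda_n-\Lambda_n^\circ)_+=1-\Ex\min(\bar\Lambda_n,\Lambda_n^\circ)\to0 .
\]
Thus $\bar\Lambda_n=\Lambda_n^\circ+o_P(1)$, also without conditioning on the covariates. The oracle's experiment is therefore locally asymptotically normal with information $\Omega$.

Along subsequences, the power functions of $\phi_n$ then converge to that of a level $\alpha$ test in the experiment $N(\Omega^{1/2}\gamma,\mathrm{Id}_q)$. In that experiment, the $\chi^2$ test maximises the minimal power over $\{\gamma:\gamma^\top\Omega\gamma=t\}$. See Lehmann and Romano (2005, Chapters 8 and 13) for these two facts.

(3) By Lemma~\ref{lem:score}(4), $\Omega'=0$. The law of large numbers for the bounded matrices $\Gamma_i$ gives $\Omega=\lim_n\Ex[R^2]\,\Ex\Gamma_1=\lim_n\Ex[R^2\xi_1\xi_1^\top]$. With the true nuisance functions, the \tram-GCM statistic is $\Omega^{-1/2}n^{-1/2}\xi^\top\psi(Z)+o_P(1)$. It agrees with \eqref{eq:lin}, because $n^{-1/2}\xi^\top e=o_P(1)$.\qed

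\subsection{Auxiliary results}

\begin{lemma}\label{lem:stein}
Let $Z\sim F_Z$ be independent of $D$.
\begin{enumerate}[label=(\arabic*),nosep]
\item For Lipschitz $v\in C^1(\RR)$, $\Ex[Zv(Z)]=\Ex Kv(Z)$. The density of $Z+D$ is at most $C(1+|z|)f_Z(z)$.
\item If $\varphi\in C^1(\RR)$ is increasing and bi-Lipschitz with $\varphi(0)=0$, then $\Ex[\varphi'(D)+(\varphi^{-1})'(D)]\ge2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) For normal errors the identity is Stein's lemma. The uncentred extreme value law has characteristic function $\Gamma(1+it)$, and the Weierstrass product for the gamma function gives the series in Section 2.2. A logistic variable is the difference of two independent extreme value variables.

Integration by parts gives $\Ex[(\varepsilon_k-1)v(\varepsilon_k)]=\Ex[\varepsilon_kv'(\varepsilon_k)]=\Ex v'(\varepsilon_k+\varepsilon)$. Applying this to each term of the series, which converges in $L^2$, yields
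\[
\Ex[Zv(Z)]=\sum_kc_k^2\,\Ex v'(Z+c_k\varepsilon)=\Ex Kv(Z).
\]
By Fubini's theorem, $Z+D$ then has density $\sigma^{-2}\int_z^\infty xf_Z(x)\,dx=-\sigma^{-2}\int_{-\infty}^zxf_Z(x)\,dx$. By log-concavity, $f_Z(z+y)\le e^{-cy}f_Z(z)$ for large $z$ and $y\ge0$, and similarly in the left tail. This gives the bound for large $|z|$. On compact sets it follows from the positivity of $f_Z$.

(2) For $D=0$ the claim is $x+1/x\ge2$. Otherwise, condition on $\iota=k$ and put $\varphi_k(y)=\varphi(c_ky)/c_k$. This function is increasing, with inverse $\varphi^{-1}(c_ky)/c_k$. Two integrations by parts and Young's inequality give
\[
\Ex[\varphi_k'(\varepsilon)+(\varphi_k^{-1})'(\varepsilon)]
=\int_0^\infty e^{-a}\Big(\int_0^a\varphi_k+\int_0^a\varphi_k^{-1}\Big)da\ge\int_0^\infty a^2e^{-a}\,da=2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:density}\leavevmode
\begin{enumerate}[label=(\arabic*),nosep]
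\item For large $n$, all real $z$ and all complex $|\zeta|\le2\eta$, we have $|f_Z(z+\zeta)-f_Z(z)|\le f_Z(z)/4+n^{-4}$.
\item Assumption~\ref{ass} holds, with $\kappa$ depending only on $a$, if $|\theta_i|\le a$ for all $i$. The same is true if the $\theta_i$ have a common log-concave law with variance at most $a$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Before centring, $(\log f_Z)'$ is $-z$, $-\tanh(z/2)$ or $1-e^z$. If $f_Z(z)\ge n^{-10}$, it is $O(\lambda)$ on the disc of radius $2\eta$ about $z$. Then $f_Z(z+\zeta)/f_Z(z)=1+O(1/\lambda)$.

If $f_Z(z)<n^{-10}$, use $|f_Z(z+\zeta)|\le Cf_Z(z)^{1/2}$. This is immediate for the normal and logistic laws. For the extreme value law, $|f_Z(z+\zeta)|\le C\exp(z-\frac34e^z)\le C'\exp(\frac12z-\frac12e^z)$.

(2) A log-concave law with distribution function $F$ and standard deviation $\varsigma$ satisfies $F'\ge cF(1-F)/\varsigma$ (Bobkov, 1999). Convolution preserves log-concavity, which settles the second case. In the first case, for $t\le0$,
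\[
g(t)\ge\frac cn\sum_i\Ex[F_Z(1-F_Z)(t-\theta_i)]\ge c\{1-F_Z(a)\}G(t).
\]
Likewise $g(t)\ge cF_Z(-a)\{1-G(t)\}$ for $t\ge0$.
\end{proof}

\begin{lemma}\label{lem:approx}
In the setting of Proposition~\ref{prop:est}, let $G(0)=1/2$ and $n\ge n_0(\kappa)$. There is a deterministic $p_*\in\mathcal A$ such that, with probability at least $1-3/n$, $\|p_*(\ell)-U\|\lesssim1$ and $\max_i|U_i|\le2\lambda/\kappa$.
\end{lemma}

\begin{proof}
Let $J=G^{-1}\circ\expit$. Then $J(0)=0$ and $J'=\{G(1-G)/g\}\circ J\le1/\kappa$.

\emph{Approximating $J$.}
Let $|x|\le3\lambda$ and $t=J(x)$, so that $g(t)\ge\kappa n^{-3}/4$. By Lemma~\ref{lem:density}(1), $g$ and $G$ extend holomorphically to a strip, and
\[
|g(t+\zeta)-g(t)|\le g(t)/2\qquad\text{for }|\zeta|\le\eta.
\]
For real $\zeta$ this gives $\min\{G(t),1-G(t)\}\ge\eta g(t)/2$, and hence $J'(x)\ge\eta/4$.

If $|y-G(t)|<\eta g(t)/2$, then $\zeta\mapsto\zeta-\{G(t+\zeta)-y\}/g(t)$ is a contraction of the disc $|\zeta|\le\eta$. So $G^{-1}$ is holomorphic at these $y$, with values within $\eta$ of $t$. For complex $|x'-x|\le\lambda^{-3}$,
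\[
|\expit x'-\expit x|\le2\lambda^{-3}G(t)\{1-G(t)\}\le2\lambda^{-3}g(t)/\kappa<\eta g(t)/2 .
\]
Thus $J$ extends holomorphically to the $\lambda^{-3}$-neighbourhood of $[-3\lambda,3\lambda]$. By Cauchy's estimate, $|J'|\le2\lambda$ on the neighbourhood of half that radius. The latter contains the Bernstein ellipse of the interval with parameter $\varrho=1+\lambda^{-5}$.

A function that is holomorphic and bounded by $a$ in this ellipse is within $2a\varrho^{-k}/(\varrho-1)$ of a polynomial of degree $k$ on the interval (Trefethen, 2013, Theorem 8.2). For $k=m-1$, we obtain a real polynomial within $n^{-2}$ of $J'$. Let $p_*\in\mathcal R$ have this derivative on $[-3\lambda,3\lambda]$. Then $p_*\in\mathcal A$, and $|p_*-J|\le3\lambda n^{-2}$ on the interval.

\emph{Approximating the ranks.}
Let $\ell_i^*=J^{-1}(U_i)$. The average law of the $\ell_i^*$ is standard logistic, so $\max_i|\ell_i^*|\le2\lambda$ with probability at least $1-2/n$. This gives the bound on $|U_i|$.

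The count $n_t=\#\{i:G(U_i)\le t\}$ is a sum of independent indicators. It has mean $nt$ and variance at most $y_t=n\min(t,1-t)$. Apply Bernstein's inequality at $t=j/n$ for all $j$, and use monotonicity in between. With probability at least $1-1/n$,
\[
|n_t-nt|\le\lambda\sqrt{y_t}+\lambda^2\qquad\text{for all }t\in[0,1].
\]
Let $U_i$ have rank $k$, and put $t=G(U_i)$ and $k_*=\min(k,n+1-k)$. Then $y_t\le k_*+\lambda\sqrt{y_t}+\lambda^2$, so $\sqrt{y_t}\le\sqrt{k_*}+2\lambda$. It follows that $|t-k/(n+1)|\le5\lambda^2\sqrt{k_*}/n$.

If $k_*\ge\lambda^5$, this is at most half of $k_*/(n+1)$, and so $|\ell_i-\ell_i^*|\le C\lambda^2/\sqrt{k_*}$. There are at most $2\lambda^5$ other indices, and for them $|\ell_i-\ell_i^*|\le3\lambda$. Hence $\|\ell-\ell^*\|^2\le C\lambda^7$. Since $|\ell_i|\le\lambda$, we conclude that $\|p_*(\ell)-U\|\le1+\|\ell-\ell^*\|/\kappa\lesssim1$.
\end{proof}

\begin{lemma}\label{lem:score}
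The density $\tilde f$ is log-concave and within $Ce^{-\lambda^2}$ of $f_Z$ in total variation. Its mean, its variance $\tilde\sigma^2$ and $\tilde I$ tend to $0$, $\sigma^2$ and $\Ex R^2$, and $\int\psi^4\tilde f$ is bounded. If $Q$ is fixed and $Z$ has independent coordinates with density $\tilde f$, then
\begin{enumerate}[label=(\arabic*),nosep]
\item $s(z)=s(Qz)\in V^\perp$ and $s(Z)=\Ex[\psi(Z)\mid QZ]$, so $\Ex s(Z)=0$;
\item $s$ is $L$-Lipschitz and $\Cov(\psi(Z)\mid QZ)\preceq L\,\mathrm{Id}$;
\item $Q/\tilde\sigma^2\preceq\mathcal I\preceq\tilde IQ$;
\item $\sum_i(\tilde I-\mathcal I_{ii})=o(n)$ if $d=o(n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The statements on $\tilde f$ need proof only for extreme value errors. Let $z_0$ be the clipping point. Up to normalisation, $\tilde f$ equals $f_Z$ below $z_0$ and $f_Z(z_0)e^{-\lambda^2(z-z_0)}$ above it. The statements follow, since $f_Z(z_0)=Le^{-L}$ and $1-F_Z(z_0)=e^{-L}$.

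The integral that defines $s$ is invariant under translations by $V$. Differentiating under the integral sign gives (1). Differentiating again gives
\[
-\nabla s(z)=\Ex[\diag(-\psi'(Z))\mid QZ=Qz]-\Cov(\psi(Z)\mid QZ=Qz).
\]
Marginals of log-concave functions are log-concave (Pr\'ekopa, 1973), so the left side is positive semidefinite. Since $0\le-\psi'\le L$, (2) follows.

For $x\in V^\perp$, Jensen's inequality gives $x^\top\mathcal Ix\le\tilde I\|x\|^2$. Integration by parts and (1) give
\[
\|x\|^2=-\Cov(x^\top\psi(Z),x^\top Z)=-\Cov(x^\top s(Z),x^\top Z)\le\tilde\sigma\|x\|(x^\top\mathcal Ix)^{1/2}.
\]
This proves (3).

Let $\psi_k$ be $\psi$ clipped to $[-k,k]$, which is $(k+1)$-Lipschitz. Conditional expectations minimise mean squared error, so
\[
\sum_i(\tilde I-\mathcal I_{ii})=\Ex\|\psi(Z)-s(Z)\|^2\le\Ex\|\psi(Z)-\psi_k(QZ)\|^2
\le\frac{Cn}{k^2}+2(k+1)^2\,\Ex\|Z-QZ\|^2 .
\]
The last expectation is $\tilde\sigma^2d+o(n)$. Letting $k\to\infty$ after $n\to\infty$ gives (4).
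\end{proof}

\begin{lemma}\label{lem:clt}
After the reductions in the proof of Theorem~\ref{thm:asy}, let $s=s(Z)$ and $e=\psi(Z)-s$. Then
\begin{enumerate}[label=(\arabic*),nosep]
\item $n^{-1/2}(\xi^\top s,\xi^\top e)$ converges in law to $N(0,\diag(\Omega,\Omega'))$;
\item the law of $n^{-1/2}\xi^\top s$ given $\xi$ converges weakly to $N(0,\Omega)$, in probability;
\item the law of $n^{-1/2}\xi^\top e$ given $(\xi,QZ)$ converges weakly to $N(0,\Omega')$, in probability.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $s'$ be an independent copy of $s$, and let $e'$ be a conditionally independent copy of $e$ given $QZ$. Take both independent of $\xi$. Let $a_1,\dots,a_n$ be bounded constants.

A log-concave law on $\RR$ satisfies the Poincar\'e inequality with a constant at most $12$ times its variance (Bobkov, 1999), and products inherit this constant. By Lemma~\ref{lem:score}(2), $\Var\sum_ia_is_i^2\le CL^2n$. By independence, $\Var\sum_ia_i\psi(Z_i)^2\le Cn$. Conditioning and Lemma~\ref{lem:score}(2)--(3) show that each of
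\[
\sum_ia_is_ie_i,\qquad\sum_ia_ie_ie_i',\qquad\sum_ia_is_is_i'
\]
has second moment at most $CLn$. Let $a_i$ be an entry of $\Gamma_i$, and use $e_i^2=\psi(Z_i)^2-s_i^2-2s_ie_i$. In probability,
\[
n^{-1}\sum_is_i^2\Gamma_i\to\Omega,\qquad n^{-1}\sum_ie_i^2\Gamma_i\to\Omega',
\]
and the averages of $s_ie_i\Gamma_i$, $s_is_i'\Gamma_i$ and $e_ie_i'\Gamma_i$ tend to zero.

The coordinates of $s,s',e,e'$ have bounded fourth moments. By \eqref{eq:mom}, Lyapunov's condition therefore holds in probability, conditionally on these four vectors. The central limit theorem in $\xi$ gives (1). It also shows that $n^{-1/2}(\xi^\top s,\xi^\top s')$ and $n^{-1/2}(\xi^\top e,\xi^\top e')$ each converge to a pair of independent normal vectors.

We finish as in Hoeffding (1952). For bounded continuous $\phi$, the last statement shows that the variances of $\Ex[\phi(n^{-1/2}\xi^\top s)\mid\xi]$ and $\Ex[\phi(n^{-1/2}\xi^\top e)\mid\xi,QZ]$ tend to zero. Their means converge by (1). This proves (2) and (3).
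\end{proof}

\section*{References}
\small
\begin{itemize}[label={},leftmargin=1.5em,itemindent=-1.5em,nosep]
\item Arras, B. and Houdr\'e, C. (2019). \emph{On Stein's Method for Infinitely Divisible Laws with Finite First Moment}. Springer.
\item Averkamp, R. and Houdr\'e, C. (2006). Stein estimation for infinitely divisible laws. \emph{ESAIM Probab. Stat.} 10.
\item Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.
\item Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. \emph{J. Amer. Statist. Assoc.} 89.
\item Bobkov, S. G. (1999). Isoperimetric and analytic inequalities for log-concave probability measures. \emph{Ann. Probab.} 27.
\item Bonhomme, S., Jochmans, K. and Weidner, M. (2026). Orthogonal moments in likelihood models. arXiv:2609.31561.
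\item Cattaneo, M. D., Jansson, M. and Newey, W. K. (2018). Inference in linear regression models with many covariates and heteroscedasticity. \emph{J. Amer. Statist. Assoc.} 113.
\item Chernozhukov, V. et al.\ (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econom. J.} 21.
\item Donald, S. G. and Newey, W. K. (1994). Series estimation of semilinear models. \emph{J. Multivariate Anal.} 50.
\item Gu, Y. (2026). Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.
\item Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.
\item Hartman, P. and Stampacchia, G. (1966). On some non-linear elliptic differential-functional equations. \emph{Acta Math.} 115.
\item Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. \emph{Ann. Math. Statist.} 23.
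\item Jin, J., Mackey, L. and Syrgkanis, V. (2025). It's hard to be normal: the impact of noise on structure-agnostic estimation. arXiv:2507.02275.
\item Juditsky, A. and Nemirovski, A. (2019). Signal recovery by stochastic optimization. \emph{Autom. Remote Control} 80.
\item Klaassen, S., Kueck, J. and Spindler, M. (2017). Transformation models in high-dimensions. arXiv:1712.07364.
\item Kline, P., Saggio, R. and S{\o}lvsten, M. (2020). Leave-out estimation of variance components. \emph{Econometrica} 88.
\item Kook, L., Saengkyongam, S., Lundborg, A. R., Hothorn, T. and Peters, J. (2023). Model-based causal feature selection for general response types. arXiv:2309.12833, version of July 2024.
\item Lehmann, E. L. and Romano, J. P. (2005). \emph{Testing Statistical Hypotheses}, 3rd ed. Springer.
\item Lei, L. and Bickel, P. J. (2021). An assumption-free exact test for fixed-design linear models with exchangeable errors. \emph{Biometrika} 108.
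\item Mackey, L., Syrgkanis, V. and Zadik, I. (2018). Orthogonal machine learning: power and limitations. \emph{ICML}.
\item McCann, R. J. (1997). A convexity principle for interacting gases. \emph{Adv. Math.} 128.
\item Peters, J., B\"uhlmann, P. and Meinshausen, N. (2016). Causal inference by using invariant prediction: identification and confidence intervals. \emph{J. R. Stat. Soc. B} 78.
\item Pitman, E. J. G. (1939). Tests of hypotheses concerning location and scale parameters. \emph{Biometrika} 31.
\item Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34.
\item Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections} 2.
\item Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. \emph{Ann. Statist.} 48.
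\item Trefethen, L. N. (2013). \emph{Approximation Theory and Approximation Practice}. SIAM.
\item Zhou, H. and Zou, H. (2024). A non-parametric Box-Cox approach to robustifying high-dimensional linear hypothesis testing. arXiv:2405.12816.
\end{itemize}

\end{document}
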